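\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\noindent{\bf Proof:~~}}{\hspace*{\fill}$\Box$\medskip}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{A Note on the Randomness Needed by\\ Truthful Approximation Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A universally truthful mechanism is a lottery over deterministic truthful mechanisms. We ask how large the lottery must be in order to approximate the welfare, when each of its mechanisms uses polynomial communication. For every $n\geq 2$ we construct an $n$-bidder setting in which the best ratio of a lottery over $s$ mechanisms is unbounded for $s<n$, and is exactly $s/(s-n+1)$ from $s=n$ up to exponentially large $s$. In particular, there is a universally truthful FPTAS, while deterministic mechanisms have no bounded ratio. In a second version of the setting such an FPTAS still exists, but beating random dictatorship by a constant takes exponentially many mechanisms. In a third version there is a truthful-in-expectation FPTAS, while universally truthful mechanisms have ratio at least $n-o(1)$. For nonnegative valuations this gap is the largest possible, and it answers a question of Dobzinski (2009). The settings are artificial public-choice problems, and efficiency is measured by communication throughout.
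\end{abstract}

\section{Introduction}

Randomization can make a very large difference to efficient truthful mechanisms. Strengthening a factor-$2$ separation of Lavi, Mu'alem, and Nisan \cite{LMN03}, Dobzinski \cite{D09} gave a two-bidder setting with an FPTAS in which efficient deterministic truthful mechanisms have no bounded approximation ratio. He observed that a single coin toss, used to choose a dictator, restores a ratio of $2$. He also asked whether the gap of $2$ between universally truthful and truthful-in-expectation mechanisms, proved by Dobzinski and Dughmi \cite{DD09}, can be increased.

In this note we determine how far these separations can be pushed. One limit is immediate. With $n$ bidders and nonnegative valuations, \emph{random dictatorship} lets a uniformly random bidder name the outcome. It is a lottery over $n$ efficient truthful mechanisms, and its ratio is at most $n$. We show that neither occurrence of $n$ can be lowered, even in the presence of an FPTAS. For each fixed $n\geq 2$ we give three versions of one setting with $m$ alternatives. Below, all mechanisms are efficient, meaning that their worst-case communication is polynomial in $\log m$.
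\begin{itemize}
\item In the first, lotteries over fewer than $n$ truthful mechanisms have unbounded ratio. For $n\leq s\leq m/2-1$, the best ratio with $s$ mechanisms is exactly $s/(s-n+1)$ (Theorem~\ref{thm:curve}). No setting in which $n-1$ mechanisms have unbounded ratio admits a better ratio for any $s\geq n$. Already for $n=2$, this improves the separation in \cite{D09} from ``$2$ versus unbounded'' to ``FPTAS versus unbounded''.
\item In the second, for a fixed $\delta>0$ of our choice, there is a universally truthful FPTAS, but every lottery over at most $(m/2-1)^{1-\delta}$ truthful mechanisms has ratio at least $n-o(1)$ (Theorem~\ref{thm:bits}).
\item In the third, there is a truthful-in-expectation FPTAS, but every universally truthful mechanism has ratio at least $n-o(1)$, however much randomness it uses (Theorem~\ref{thm:tie}).
\end{itemize}
The last two lower bounds hold even if only the expected communication is polynomial.

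Several later papers are related. V\"ocking \cite{V12} gave a universally truthful approximation scheme for multi-unit auctions. There a deterministic $2$-approximation exists \cite{DN07}, so the gap is at most $2$. Constant-factor communication gaps between truthful mechanisms and algorithms for combinatorial auctions appear in \cite{AKSW20,RTWZ24}. Polynomial lower bounds are known for deterministic protocols under the stronger requirement of implementation in dominant strategies \cite{DRV22,Q26}. We are not aware of an earlier exact tradeoff between the size of a lottery and its ratio in the communication model, or of a gap larger than $2$ in this model between the two randomized notions. Like the setting of \cite{D09}, ours is built to exhibit the separations. We make no new claim about multi-unit or combinatorial auctions.

\vspace{0.1in}\noindent\textbf{The Setting}: fix integers $N\geq n\geq 2$ and $1\leq k\leq N$. In the setting $\mathcal S(n,N,k)$, one of $m=2N+2$ alternatives must be chosen for $n$ bidders. The alternatives are a set $U$ of $N$ \emph{projects}, a set $T$ of $N$ \emph{compromises}, a \emph{status quo} $o$, and a \emph{null alternative} $\bot$. Write $U^+=U\cup\{o\}$, and let $\one_S$ be the indicator function of $S$. A \emph{favorite} of a valuation $v$ is an alternative that maximizes $v$. All bidders have the same domain, which consists of two kinds of valuations.
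\begin{itemize}
\item A \emph{heavy} valuation is $N\cdot\one_{B\cup T}$ for some $B\subseteq U$.
\item A \emph{light} valuation takes values in $[0,1]$, is zero on $\bot$, and satisfies two conditions. First, it is positive on at most $k$ compromises, each of which is a favorite. Second, either $o$ is a favorite or the valuation is positive on at most two alternatives.
\end{itemize}
The goal is to maximize the welfare $\sum_i v_i(c)$ over alternatives $c$. We denote the maximum by $\OPT$. A mechanism has ratio $\alpha$ if its expected welfare is at least $\OPT/\alpha$ on every profile.

\vspace{0.1in}\noindent The valuations are private. In each step of a protocol, one bidder either broadcasts a bit or answers a value query, and the transcript determines the output. The \emph{cost} is the number of steps, in the worst case unless we say otherwise. An FPTAS has ratio $1+\epsilon$ and cost $poly(n,\log m,1/\epsilon)$, for every $\epsilon\in(0,1]$. Our lower bounds measure the cost only on profiles with values in $\{0,1,N\}$, so they also hold if numbers are charged by their length.

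\section{Preliminaries: Menus and Weak Monotonicity}

A bidder's \emph{profit} is his value minus his payment. A deterministic mechanism $f$ is \emph{truthful} if reporting the true valuation maximizes each bidder's profit, whatever valuations the others report. A \emph{universally truthful} mechanism, or \emph{lottery}, is a distribution over deterministic truthful mechanisms. If it uses $b$ random bits then its support has size at most $2^b$.

Fix a truthful $f$ and the reports of all bidders but one. The alternatives that this bidder can obtain form his \emph{menu}. By the taxation principle, each alternative $c$ in the menu has a price $p(c)$, and $f$ selects an alternative that maximizes $v(c)-p(c)$ over the menu. We will repeatedly use the following standard consequence, known as weak monotonicity \cite{LMN03}.

\begin{lemma}\label{lem:wmon}
Let $f$ be truthful. Suppose that one bidder changes his report from $v$ to $v'$, and let $c$ and $c'$ be the outcomes before and after the change. Put $\Delta=v'-v$. Then $\Delta(c')\geq\Delta(c)$. In particular:
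\begin{enumerate}
\item[(a)] if $a$ is the unique maximizer of $\Delta$ and $c=a$, then $c'=a$;
\item[(b)] if $a$ is the unique minimizer of $\Delta$ and $c\neq a$, then $c'\neq a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Add the inequalities $v(c)-p(c)\geq v(c')-p(c')$ and $v'(c')-p(c')\geq v'(c)-p(c)$.
\end{proof}

By \emph{VCG} we mean the truthful mechanism that selects an optimal alternative $c^*$ and charges bidder $i$ the amount $\max_c\sum_{j\neq i}v_j(c)-\sum_{j\neq i}v_j(c^*)$. Payments are nonnegative, and so are the profits of truthful bidders. VCG can always be run at cost $O(nN)$ by querying all values. Without heavy bidders it is much cheaper.

\begin{lemma}\label{lem:vcg}
If all bidders are light, VCG can be run at cost $O(n^2+n\log N)$.
\end{lemma}

\begin{proof}
Each bidder for whom $o$ is not a favorite names the at most two alternatives that he values. Every bidder weakly prefers $o$ to every unnamed alternative. Hence all the maxima that VCG needs are attained at $o$ or at a named alternative, and we query all bidders on these at most $2n+1$ alternatives.
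\end{proof}

\section{The Power of Lotteries over $s$ Truthful Mechanisms}\label{sec:curve}

We first show that any $n-1$ efficient truthful mechanisms fail on a common profile. In this profile one bidder has a far larger value than all the others, and none of the mechanisms selects the only project that he values. Some mechanisms fail simply because they rarely serve this bidder. Each remaining mechanism is defeated by a different one of the other $n-1$ bidders, who asks for a suitable compromise. We then give the matching upper bound.

The proofs in \cite{D09,DD09} go through a characterization of truthful mechanisms as affine maximizers. We argue about menus instead, in the spirit of Dobzinski's direct hardness approach \cite{D11}. The communication argument is the usual fooling-set argument for disjointness (compare \cite{NS06}).

We need some notation. Fix $\gamma\in(0,1/3]$ and a positive integer $R$. A \emph{level} is a number $r\in\{1,\ldots,R+1\}$.

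\begin{definition}
Let $i$ be a bidder, $a\in U$ a project, and $r$ a level. In each of the following profiles, bidder $i$ has the valuation $\gamma^r\one_{\{a\}}$.
\begin{itemize}
\item In the \emph{$(i,a,r)$-test}, every other bidder has the valuation $\gamma^{r+1}(2\cdot\one_{U^+}-\one_{\{a\}})$.
\item In an \emph{$(i,a,r)$-trap}, every other bidder $j$ has the valuation $3\gamma^{r+1}\one_{(U^+\setminus\{a\})\cup\Lambda_j}$, for some $\Lambda_j\subseteq T$ with $|\Lambda_j|\leq k$.
\end{itemize}
Let $P_f(i,r)$ be the set of projects $a$ such that $f$ selects $a$ on the $(i,a,r)$-test.
\end{definition}

All these valuations are light. We say that $f$ \emph{fails} on an $(i,a,r)$-trap if it does not select $a$. In that case its welfare is at most $3n\gamma^{r+1}\leq 3n\gamma\cdot\OPT$.

\begin{lemma}\label{lem:weak}
If $f$ is truthful and $a\in U\setminus P_f(i,r)$, then $f$ fails on every $(i,a,r)$-trap.
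\end{lemma}

\begin{proof}
Start from the $(i,a,r)$-test, where the outcome is not $a$. Move the bidders $j\neq i$ to their trap valuations one at a time. Each difference $\Delta$ is negative at $a$ and nonnegative elsewhere, so by Lemma~\ref{lem:wmon}(b) the outcome never becomes $a$.
\end{proof}

The next lemma is the main step. It says that if an efficient mechanism serves a bidder $h$ on many tests, then $h$ can block another bidder whose value is much larger than his own.

Fix distinct bidders $i,h$ and a project $a$. For $A,B\subseteq U\setminus\{a\}$, let $H(A,B)$ be the profile
\[
v_i=\one_{A\cup\{a,o\}},\qquad v_h=N\cdot\one_{B\cup T},\qquad v_j=\one_{U^+}\quad(j\neq i,h).
\]
Write $\overline A=U\setminus(A\cup\{a\})$. Let $\mathrm{cost}_f(i,h,a)$ be the average cost of $f$ on $H(A,\overline A)$, for a uniformly random $A\subseteq U\setminus\{a\}$.

\begin{lemma}\label{lem:block}
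Let $f$ be truthful, and let $r<r'$ be levels. If $\mathrm{cost}_f(i,h,a)<|P_f(h,r')|-2$, then there is $t\in T$ such that $f$ fails on every $(i,a,r)$-trap with $t\in\Lambda_h$.
\end{lemma}

\begin{proof}
Put $P=P_f(h,r')$ and $\lambda=\gamma^{r'}$.

\emph{Step 1: $f$ misses an intersection.} On the profiles $H(A,B)$, every step of the protocol has at most two possible answers, so we may regard transcripts as a prefix-free set of binary strings. Encode $A$ by the transcript on $H(A,\overline A)$, followed by a bit that says whether the outcome lies in $A$. The average length of this encoding, and hence its entropy, is less than $|P|-1$. The entropy of $A\cap P$ is $|P\setminus\{a\}|\geq|P|-1$, so the encoding does not determine $A\cap P$. Thus there are sets $A,A'$ with the same encoding and a project $b\in(A\setminus A')\cap P$.

Let $z$ be the outcome of their common transcript, and put $B=\overline{A'}$. By the rectangle property of protocols, $H(A,B)$ produces the same transcript, so its outcome is also $z$. The last bit of the encoding shows that $z\in A$ if and only if $z\in A'$. Since $A\cap B=A\setminus A'$, we get
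\[
b\in A\cap B\cap P,\qquad z\notin A\cap B.
\]

\emph{Step 2: $z$ is cheap for $h$.} On the $(h,b,r')$-test the outcome is $b$. Move the bidders other than $h$, one at a time, to their valuations in $H(A,B)$. Each new valuation is $\one_S$ with $b\in S\subseteq U^+$. The difference $\Delta$ therefore equals $1-\gamma\lambda$ at $b$, is at most $1-2\gamma\lambda$ on $U^+\setminus\{b\}$, and is zero elsewhere. By Lemma~\ref{lem:wmon}(a) the outcome remains $b$.

Let $p$ denote the prices in the menu that $h$ now faces. He obtains $b$ with the valuation $\lambda\one_{\{b\}}$, so $p(b)\leq p(c)+\lambda$ for every $c$ in the menu. He obtains $z$ with the valuation $N\cdot\one_{B\cup T}$, of which $b$ is a favorite. Hence $p(z)\leq p(b)$, and so
\begin{equation}\label{eq:cheap}
p(z)\leq p(c)+\lambda\quad\mbox{for every $c$ in the menu.}
\end{equation}
Moreover $z\in B\cup T$, since otherwise $p(z)\leq p(b)-N<p(b)-\lambda$. Together with Step 1 this gives $z\in(B\setminus A)\cup T$. In particular, $z\notin A\cup\{a,o\}$.

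\emph{Step 3: from $H(A,B)$ to the trap.} Let $t=z$ if $z\in T$, and let $t\in T$ be arbitrary otherwise. Take any $(i,a,r)$-trap with $t\in\Lambda_h$. Starting from $H(A,B)$, we make the following changes in order.
\begin{enumerate}
\item Bidder $h$ moves to the light valuation $3\lambda\one_{\{z\}}+\lambda\one_{\{a\}}$. By (\ref{eq:cheap}), $3\lambda-p(z)>\lambda-p(c)$ for every $c$ in his menu. So the outcome is still $z$.
\item Bidder $i$ moves to $\gamma^r\one_{\{a\}}$. Here $\Delta(z)=0$ and $\Delta(a)=\gamma^r-1<0$. By Lemma~\ref{lem:wmon}, the new outcome is not $a$.
\item Bidder $h$ moves to his trap valuation, which gives $z$ the value $3\gamma^{r+1}\geq 3\lambda$. Thus $\Delta(a)=-\lambda$ and $\Delta\geq 0$ elsewhere.
\item The remaining bidders move from $\one_{U^+}$ to their trap valuations, one at a time. Each time $\Delta(a)=-1$ and $\Delta>-1$ elsewhere.
\end{enumerate}
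By Lemma~\ref{lem:wmon}(b), the changes in items 3 and 4 keep the outcome different from $a$. So $f$ fails on the trap.
\end{proof}

Given a threshold $\theta$, call bidder $i$ \emph{strong} in $f$ at level $r$ if $|P_f(i,r)|>\theta$. Call a level $r\leq R$ \emph{regular} for $f$ if every bidder who is strong at level $r$ is also strong at some level $r'>r$. An irregular level is the last level at which some bidder is strong. Hence each $f$ has at most $n$ irregular levels.

\begin{lemma}\label{lem:common}
Let $f_1,\ldots,f_{n-1}$ be truthful mechanisms for $\mathcal S(n,N,k)$ of cost at most $C$, where $(n-1)(C+2)<N$. For every $\gamma\in(0,1/3]$ there is a profile with $\OPT>0$ on which each of them has welfare at most $3n\gamma\cdot\OPT$.
\end{lemma}

\begin{proof}
Take $\theta=C+2$ and $R=n(n-1)+1$, and fix a level $r$ that is regular for all the mechanisms. In what follows, ``strong'' refers to level $r$.

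We choose distinct bidders $h_1,\ldots,h_{n-1}$ in order. At step $q$, choose a bidder who is strong in $f_q$ if such a bidder is still available, and any available bidder otherwise. Let $i$ be the bidder left over. He was available at every step, so if $i$ is strong in $f_q$ then so is $h_q$.

Consider first the mechanisms $f_q$ in which $i$ is not strong. Their sets $P_{f_q}(i,r)$ cover at most $(n-1)(C+2)<N$ projects. Choose a project $a$ outside all of them. By Lemma~\ref{lem:weak}, these mechanisms fail on every $(i,a,r)$-trap. For these $q$, put $\Lambda_{h_q}=\emptyset$.

For every other $q$, bidder $h_q$ is strong in $f_q$. By regularity, $|P_{f_q}(h_q,r')|>C+2$ for some $r'>r$. Lemma~\ref{lem:block} supplies a compromise $t_q$, and we put $\Lambda_{h_q}=\{t_q\}$. All $n-1$ mechanisms fail on the resulting trap.
\end{proof}

A common failure of $n-1$ mechanisms limits larger lotteries as well, in any setting.

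\begin{lemma}\label{lem:drop}
In any setting, suppose that every lottery over at most $n-1$ truthful mechanisms of cost at most $C$ has unbounded ratio. Then for $s\geq n$, every lottery over at most $s$ such mechanisms has ratio at least $s/(s-n+1)$.
\end{lemma}

\begin{proof}
The $n-1$ most likely mechanisms (or all of them, if there are fewer) have total probability at least $(n-1)/s$. The uniform lottery over them has unbounded ratio. So for every $\eta>0$ there is a profile on which each of them has welfare less than $\eta\cdot\OPT$. On this profile, the original lottery obtains at most $(1-\frac{n-1}{s}+\eta)\OPT$.
\end{proof}

It remains to match this bound. For $t\in T$, define the mechanism $M_t$ as follows. If some bidder has a positive value for $t$, select $t$ and charge nothing. Otherwise all bidders are light, and we run VCG. By Lemma~\ref{lem:vcg}, the cost is $O(n^2+n\log N)$.

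\begin{lemma}\label{lem:upper}
Each $M_t$ is truthful. If $k(n-1)<s\leq N$, then the uniform lottery over any $s$ of these mechanisms has ratio at most $s/(s-k(n-1))$.
\end{lemma}

\begin{proof}
Fix a bidder $i$ and the reports of the others. If another bidder values $t$, then $i$ affects neither the outcome nor his payment. Suppose no other bidder does. If $v_i(t)>0$, then the truth gives $i$ a favorite for free. This is optimal, since payments are never negative. If $v_i(t)=0$, then the truth is optimal among the reports that lead to VCG, and its profit is nonnegative. Every other report leads to $t$ and has profit zero. So $M_t$ is truthful.

We turn to the ratio. If there are $q\geq 1$ heavy bidders, then every $M_t$ has welfare at least $qN$, while $\OPT\leq qN+n-1$. The ratio on such a profile is at most $1+\frac{n-1}{N}\leq\frac{s}{s-k(n-1)}$.

Now suppose that all bidders are light. Let $w_i=\max_c v_i(c)$, so that $w_i\leq\OPT\leq\sum_j w_j$. Let $k_i\leq k$ be the number of the $s$ compromises that bidder $i$ values. Each of them is worth $w_i$ to him. At least $s-\sum_i k_i$ of the mechanisms run VCG, so the total welfare of the $s$ mechanisms is at least
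\begin{align*}
\sum_i k_iw_i+\Big(s-\sum_i k_i\Big)\OPT
&= s\cdot\OPT-\sum_i k_i(\OPT-w_i)\\
&\geq s\cdot\OPT-k\sum_i(\OPT-w_i)\ \geq\ (s-k(n-1))\OPT.
\end{align*}
Dividing by $s$ completes the proof.
\end{proof}

This gives a universally truthful FPTAS whenever $k\leq N^{1-\delta}$ for a fixed $\delta\in(0,1]$. Given $\epsilon$, let $s=\lceil k(n-1)(1+1/\epsilon)\rceil$. If $s\leq N$, use Lemma~\ref{lem:upper}. Otherwise $N^\delta<(n-1)(1+1/\epsilon)$, and running VCG on the whole domain costs $O(nN)=poly(n,1/\epsilon)$. Taking $k=1$ and combining Lemmas \ref{lem:common}, \ref{lem:drop} and \ref{lem:upper}, we obtain our main result.

\begin{theorem}\label{thm:curve}
The following hold in the setting $\mathcal S(n,N,1)$.
\begin{enumerate}
\item Let $(n-1)(C+2)<N$. A lottery over at most $s$ truthful mechanisms, each of cost at most $C$, has unbounded ratio if $s<n$, and ratio at least $s/(s-n+1)$ if $s\geq n$.
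\item For $n\leq s\leq N$, the ratio $s/(s-n+1)$ is attained by a uniform lottery over $s$ truthful mechanisms of cost $O(n^2+n\log N)$.
\item There is a universally truthful FPTAS whose support has size $O(n/\epsilon)$.
\end{enumerate}
\end{theorem}

The theorem is extremal in two respects. By random dictatorship, no setting with nonnegative valuations needs more than $n$ mechanisms for a bounded ratio. By Lemma~\ref{lem:drop}, no setting that needs $n$ mechanisms allows a ratio below $s/(s-n+1)$ with $s$ of them.

\section{The Power of Random Dictatorship vs.\ Other Randomized Mechanisms}

When $k=1$, a lottery over $n+1$ mechanisms already beats random dictatorship. When $k$ is larger, a single bidder can defeat many mechanisms at once.

\begin{lemma}\label{lem:dict}
Consider a universally truthful mechanism for $\mathcal S(n,N,k)$ with ratio $\alpha$, whose expected cost on every profile is at most $C$, where $C>0$. Suppose that its support has size at most $k$, or that $k=N$. Then
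\[
\frac1\alpha\leq\frac1n+2\sqrt{\frac{nC}{N}}+\frac2N .
\]
\end{lemma}

\begin{proof}
Let $f$ be drawn from the lottery, and take $\theta=2+\sqrt{nCN}$. We choose $r$, $i$ and $a$ in turn, and set aside four events.
\begin{enumerate}
\item Choose a level $r\leq R$ that is irregular for $f$ with probability at most $n/R$. From now on, ``strong'' refers to level $r$.
\item Let $h(f)$ be the lowest-numbered strong bidder in $f$, if there is one. Choose $i$ such that $h(f)=i$ with probability at most $1/n$.
\item By averaging over $U$, choose a project $a$ such that the event ``$i$ is not strong and $a\in P_f(i,r)$'' has probability at most $\theta/N$.
\item For each $h\neq i$, the expectation of $\mathrm{cost}_f(i,h,a)$ is at most $C$. By Markov's inequality, the event that $\mathrm{cost}_f(i,h,a)>\theta-2$ for some $h\neq i$ has probability at most $nC/(\theta-2)$.
\end{enumerate}
Take any $f$ in the support for which none of these events occurs. If $i$ is not strong in $f$, then $f$ fails on every $(i,a,r)$-trap by Lemma~\ref{lem:weak}. Otherwise $h(f)$ exists and differs from $i$, and $|P_f(h(f),r')|>\theta$ for some $r'>r$. Then Lemma~\ref{lem:block} applies with $h=h(f)$ and supplies a compromise $t_f$.

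Let $\Lambda\subseteq T$ be the set of all these compromises. Under either hypothesis, $|\Lambda|\leq k$. On the $(i,a,r)$-trap with $\Lambda_j=\Lambda$ for all $j\neq i$, the mechanism $f$ fails unless one of the four events occurs. Hence
\[
\frac1\alpha\leq\frac nR+\frac1n+\frac\theta N+\frac{nC}{\theta-2}+3n\gamma .
\]
Substitute the value of $\theta$, and let $R\to\infty$ and $\gamma\to0$.
\end{proof}

Together with the FPTAS of Section~\ref{sec:curve}, the lemma gives the following.

\begin{theorem}\label{thm:bits}
Fix $n\geq2$ and $\delta\in(0,1)$, and let $k=\lfloor N^{1-\delta}\rfloor$. The setting $\mathcal S(n,N,k)$ has a universally truthful FPTAS. As $N\to\infty$, every lottery over at most $k$ truthful mechanisms with expected cost $o(N)$ has ratio at least $n-o(1)$.
\end{theorem}

Thus improving on random dictatorship by a constant can take $(1-\delta)\log_2m-O(1)$ random bits. This is nearly the most possible when values have polynomial length, by Newman's sampling argument \cite{N91}. With $\ell$-bit values there are at most $2^{nm\ell}$ profiles. By Hoeffding's inequality, some sample of $O(nm\ell/\epsilon^2)$ mechanisms from a lottery then preserves its fraction of $\OPT$, up to $\epsilon$, on all of them. Our lower bound does apply to such short values: to rule out a fixed ratio below $n$, the proof needs only a constant $R$ and a constant $\gamma$ that is a power of $1/2$.

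Finally, a randomized mechanism is \emph{truthful in expectation} if reporting the truth maximizes each bidder's expected profit, whatever the others report. For $2\leq s\leq N$, define the mechanism $E_s$ as follows, where $t_0$ is a fixed compromise.
\begin{itemize}
\item If some bidder is heavy, select $t_0$. If exactly one bidder is heavy, he pays $1$. There are no other payments.
\item If all bidders are light, run VCG with probability $1-1/s$. With probability $1/s$, select $\bot$ and charge nothing.
\end{itemize}
The idea of favoring simple outcomes by occasionally discarding the others is taken from \cite{DD09}.

\begin{lemma}\label{lem:tie}
For every $k$, the mechanism $E_s$ is truthful in expectation. Its cost is $O(n^2+n\log N)$, and its ratio is at most $\max\{\frac{s}{s-1},\,1+\frac{n-1}{N}\}$.
\end{lemma}

\begin{proof}
Fix a bidder $i$. If another bidder reports a heavy valuation, then the outcome is $t_0$ and $i$ pays nothing, whatever he reports. So suppose that all other reports are light. If $i$ is heavy, then every heavy report has profit $N-1$, while a light report has expected profit at most $(1-1/s)N\leq N-1$. If $i$ is light, then the truth is optimal among light reports and has nonnegative expected profit, while a heavy report has profit $v_i(t_0)-1\leq0$.

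The cost follows from Lemma~\ref{lem:vcg}. If all bidders are light, the expected welfare is $(1-1/s)\OPT$. Otherwise the ratio is at most $1+\frac{n-1}{N}$, as in Lemma~\ref{lem:upper}.
\end{proof}

For an FPTAS, use $E_N$ if $\epsilon\geq n/N$. Otherwise run VCG on the whole domain, at cost $O(nN)=O(n^2/\epsilon)$. The case $k=N$ of Lemma~\ref{lem:dict} now answers the question of \cite{D09}.

\begin{theorem}\label{thm:tie}
Fix $n\geq2$. The setting $\mathcal S(n,N,N)$ has a truthful-in-expectation FPTAS. As $N\to\infty$, every universally truthful mechanism with expected cost $o(N)$ has ratio at least $n-o(1)$.
\end{theorem}

By random dictatorship, the gap between the two notions never exceeds $n$ for nonnegative valuations. It can be unbounded, however, if both are limited to a single coin toss. The mechanism $E_2$ has ratio at most $2$, while for $n\geq3$ and large $N$, Lemma~\ref{lem:common} shows that no lottery over two efficient truthful mechanisms has a bounded ratio. We do not know whether there is a setting with an FPTAS in which efficient truthful-in-expectation mechanisms also need about $\log_2 n$ random bits for a bounded ratio.

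\begin{thebibliography}{99}

\bibitem{AKSW20} S.~Assadi, H.~Khandeparkar, R.~R. Saxena, and S.~M. Weinberg. Separating the communication complexity of truthful and non-truthful combinatorial auctions. In \emph{STOC}, 2020.

\bibitem{D09} S.~Dobzinski. A note on the power of truthful approximation mechanisms. arXiv:0907.5219, 2009.

\bibitem{D11} S.~Dobzinski. An impossibility result for truthful combinatorial auctions with submodular valuations. In \emph{STOC}, 2011.

\bibitem{DD09} S.~Dobzinski and S.~Dughmi. On the power of randomization in algorithmic mechanism design. In \emph{FOCS}, 2009.

\bibitem{DN07} S.~Dobzinski and N.~Nisan. Mechanisms for multi-unit auctions. In \emph{EC}, 2007.

\bibitem{DRV22} S.~Dobzinski, S.~Ron, and J.~Vondr\'ak. On the hardness of dominant strategy mechanism design. In \emph{STOC}, 2022.

\bibitem{LMN03} R.~Lavi, A.~Mu'alem, and N.~Nisan. Towards a characterization of truthful combinatorial auctions. In \emph{FOCS}, 2003.

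\bibitem{N91} I.~Newman. Private vs.\ common random bits in communication complexity. \emph{Information Processing Letters}, 39(2):67--71, 1991.

\bibitem{NS06} N.~Nisan and I.~Segal. The communication requirements of efficient allocations and supporting prices. \emph{Journal of Economic Theory}, 129(1):192--224, 2006.

\bibitem{Q26} F.~V. Qiu. The hardness of dominant strategy mechanism design, revisited. arXiv:2610.06773, 2026.

\bibitem{RTWZ24} S.~Ron, C.~Thomas, S.~M. Weinberg, and Q.~Zhang. Communication separations for truthful auctions: Breaking the two-player barrier. arXiv:2409.08241, 2024.

\bibitem{V12} B.~V\"ocking. A universally-truthful approximation scheme for multi-unit auctions. In \emph{SODA}, 2012.

\end{thebibliography}

\end{document}
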